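# A Nearly Quadratic Lower Bound for Certifying Submodular Minima on Diamonds of Unequal Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

F. Kuivinen (2011) and S. Fujishige and S. Tanigawa (2013) gave good characterizations of the minimum of a submodular function on a product of diamonds. If $V$ is the set of nonzero elements of the factors, the certificate of Fujishige and Tanigawa lists $O(|V|)$ vectors of $\mathbb R^V$. We show that, when the diamonds may differ in size, this quadratic cost is nearly unavoidable: there is an explicit function for which every certificate of the minimum, of whatever form, uses $\Omega(|V|^2/\log|V|)$ function values.

We complement this by a min-max theorem with sparse dual solutions. It shows that $(|V|+1)^2$ values suffice on any product of finite lattices. For every product of $n\ge2$ diamonds, the largest of which has $k$ atoms, the worst-case number of values needed lies between $\Omega(kn/\log k)$ and $O(kn\log n)$. Thus one large diamond costs as much as $n$ large ones, up to logarithmic factors.

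2020 *Mathematics Subject Classification*: 90C27, 68Q17, 06B05.
Key words: submodular functions on lattices, diamonds, good characterization, certificate complexity

## 1 Introduction

J. Edmonds [5] characterized the minimum of a submodular set function on $n$ elements by a min-max theorem. W. H. Cunningham [3] certified the dual solution by a convex combination of greedy vectors, which takes $O(n^2)$ function values. F. Kuivinen [10] obtained a good characterization on products of diamonds. S. Fujishige and S. Tanigawa [8] derived another from their min-max theorem for transversal submodular functions, allowing the $n$ diamonds to have different sizes. Their certificate contains up to $|V|+n$ extreme points of a polyhedron in $\mathbb R^V$, each with a chain of tight sets. They also asked which other lattices admit a good characterization.

Polynomial-time algorithms are known for pentagons (Krokhin and Larose [9]), diamonds (Fujishige, Király, Makino, Takazawa, and Tanigawa [7]), and modular lattices (Mizutani [12]). Less is known about how many values a proof of optimality must use. Chakrabarty, Lee, Sidford, and Wong [2] drew attention to the quadratic cost of the known proofs for set functions. Lee [11] recently certified weighted minimum cuts with $O(n\log^2n)$ cut values. The strongest published lower bound for set functions known to us is $\Omega(n\log n)$, by Chakrabarty, Graur, Jiang, and Sidford [1], and it concerns deterministic algorithms.

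We prove that certificates on products of diamonds can require $\Omega(|V|^2/\log|V|)$ values. Hence no choice of dual polyhedron makes the characterization in [8] verifiable with $O(|V|^{2-\varepsilon})$ evaluations. The example has one large diamond and many small ones. Our upper bounds show that it is optimal up to one logarithm among all products of finite lattices. They also show that unequal sizes are essential, since $O(|V|\log|V|)$ values suffice for equal diamonds.

Section 2 states the results. The lower bound is proved in Section 3. Section 4 derives the upper bounds from a min-max theorem, which as a by-product is a good characterization for all finite lattices.

## 2 Certificates for Submodular Functions on Lattices

Let $L_1,\dots,L_n$ be finite lattices with at least two elements each, and let $0_i$ and $1_i$ be the least and greatest elements of $L_i$. Put $\mathcal L=L_1\times\dots\times L_n$. As in [8], let $V$ be the disjoint union of the sets $L_i\setminus\{0_i\}$. A function $f:\mathcal L\to\mathbb R$ is *submodular* if
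$$f(T)+f(T')\ge f(T\vee T')+f(T\wedge T')\qquad(\forall T,T'\in\mathcal L).$$
For $k\ge2$, the *diamond* $M_k$ consists of $0$, $1$, and $k$ pairwise incomparable atoms between them. Logarithms are to base 2 unless a base is shown.

We call $Q\subseteq\mathcal L$ a *certificate* for a submodular function $f$ if every submodular $f'$ that agrees with $f$ on $Q$ satisfies $\min f'=\min f$. Let $\operatorname{cert}(f)$ be the least size of a certificate, and let $\operatorname{cert}(\mathcal L)$ be its maximum over all submodular $f$ on $\mathcal L$.

When a sound verifier accepts a proof of the value of $\min f$, the points it has evaluated form a certificate. The same holds for the points evaluated by a deterministic or zero-error randomized algorithm that computes $\min f$. Lower bounds on $\operatorname{cert}(f)$ therefore apply to all of these.

Our main result is the following.

**Theorem 2.1.** *Let $k\ge2$ and $m\ge1$, and let $L_1,\dots,L_m$ be finite lattices with at least two elements each. There is a submodular function $f$ on $M_k\times L_1\times\dots\times L_m$ with*
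$$\operatorname{cert}(f)\ge\frac{km}{32\lceil\log k\rceil}.$$
*The function can be chosen to have integer values of $O(m\log 2m)$ bits, and the bound holds even if only integer-valued $f'$ are admitted.*

The *height* of a lattice is the number of steps in a longest chain. Let $s$ be the largest size of a factor of $\mathcal L$, let $h$ be the largest height of a factor, and let $H$ be the sum of their heights.

**Theorem 2.2.** *For every product $\mathcal L$ of $n$ finite lattices,*
$$\operatorname{cert}(\mathcal L)\le\min\{(|V|+1)^2,\ shH(7+5\log n)\}.$$

For diamonds we have $h=2$ and $H=2n$, which gives the next statement.

**Corollary 2.3.** *If $\mathcal L$ is a product of $n\ge2$ diamonds, the largest of which has $k$ atoms, then*
$$\frac{k(n-1)}{32\lceil\log k\rceil}\le\operatorname{cert}(\mathcal L)\le4(k+2)n(7+5\log n).$$
*In particular, $\operatorname{cert}(\mathcal L)=\Omega(|V|^2/\log|V|)$ for $\mathcal L=M_m\times M_3^{\,m}$, where $|V|=5m+1$. For $\mathcal L=M_k^{\,n}$ we have $\operatorname{cert}(\mathcal L)=O(|V|\log|V|)$.*

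## 3 A lower bound on diamonds

We construct a function with minimum zero in which all $k$ atoms behave alike. Given a small set $Q$, we lower the function at one atom until it becomes negative on a hidden set $Z$. Submodularity then forces us to raise it at all the other atoms, and the main task is to do this without changing any value on $Q$. Hiding a set on which a submodular function is large is a familiar device in lower bounds for maximization (see Feige, Mirrokni, and Vondrák [6]).

Put $E=\{1,\dots,m\}$, $w_j=(2m^2+1)^j$, and $w(Y)=\sum_{j\in Y}w_j$. Then
$$\sum_{i<j}w_i<\frac{w_j}{2m^2}\qquad(\forall j\in E).\tag{1}$$
We write $Y+i$ for $Y\cup\{i\}$ and $Y_{>j}$ for $\{i\in Y\mid i>j\}$.

### 3.1 Functions with one diamond factor

Call a family of set functions $\rho_a:2^E\to\mathbb R$, indexed by the atoms $a$ of $M_k$, *admissible* if it satisfies the following.

(A1) Each $\rho_a$ is submodular, and both $\rho_a$ and $w-\rho_a$ are nondecreasing.

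(A2) $\rho_a+\rho_b\ge w$ for all distinct atoms $a,b$.

For such a family define $F$ on $M_k\times2^E$ by
$$F(0,Y)=w(Y)-|Y|,\qquad F(a,Y)=\rho_a(Y)+\frac m2-|Y|,\qquad F(1,Y)=m-|Y|.$$
For $T\in L_1\times\dots\times L_m$ let $Y(T)=\{j\mid T_j=1_j\}$, and let $p(T)$ be the number of $j$ with $T_j\notin\{0_j,1_j\}$. Define
$$f(u,T)=F(u,Y(T))+w_m\,p(T).\tag{2}$$

**Lemma 3.1.** *For every admissible family, the function (2) is submodular.*

(Proof) We first treat $F$ by a standard argument (cf. Topkis [13]). By (A2), $F$ is submodular in its first argument. By (A1), it is submodular in its second argument, and $F(u',\cdot)-F(u,\cdot)$ is nonincreasing whenever $u\le u'$. Hence for all $(u,X)$ and $(u',X')$,
$$\begin{aligned}
F(u\vee u',X\cup X')-F(u',X\cup X')&\le F(u,X\cup X')-F(u\wedge u',X\cup X')\\&\le F(u,X)-F(u\wedge u',X),\\
F(u',X\cup X')-F(u',X')&\le F(u',X)-F(u',X\cap X')\\&\le F(u\wedge u',X)-F(u\wedge u',X\cap X').
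\end{aligned}$$
Adding these shows that $F$ is submodular. Moreover, adding $j$ to $Y$ changes $F(u,Y)$ by an amount in $[-1,w_j-1]$.

Now take any $T,T'$. We have $Y(T\wedge T')=Y(T)\cap Y(T')$. The set $Y(T\vee T')$ consists of $Y(T)\cup Y(T')$ and a set $D$ of coordinates in which $T_j$ and $T'_j$ are incomparable and have join $1_j$. Coordinatewise comparison gives
$$p(T)+p(T')\ge p(T\vee T')+p(T\wedge T')+|D|.$$
Since adding $D$ increases $F$ by at most $w_m|D|$, the function $f$ is submodular. □

### 3.2 A family of set functions

Fix an integer $r\ge2$. For $Z,A\subseteq E$ define
$$\delta_Z(A)=\begin{cases}0&\text{if }|A|<r\text{ or }A\subseteq Z,\\[2pt] \dfrac{(|A|-r+1)^2}{2m^2}&\text{if }|A|\ge r\text{ and }|A\setminus Z|=1,\\[6pt] 1&\text{if }|A|\ge r\text{ and }|A\setminus Z|\ge2.\end{cases}$$
This function is nondecreasing in $A$. Its values are multiples of $1/(2m^2)$, and those other than $1$ are at most $1/2$. Put
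$$\ell_Z(Y)=\sum_{j\in Y}w_j\,\delta_Z(Y_{>j}),\qquad\sigma_Z=w-\ell_Z .$$

Let $t(Y)$ be the set of the $r$ largest elements of $Y$, with $t(Y)=Y$ if $|Y|<r$. Then
$$\sigma_\emptyset(Y)=w(t(Y)),\tag{3}$$
so $\sigma_\emptyset$ is the weighted rank function of a uniform matroid. Each $Y_{>j}$ either has fewer than $r$ elements or contains $t(Y)$. Therefore
$$\sigma_Z(Y)=\sigma_\emptyset(Y)\quad\text{if }|Y|<r\text{ or }|t(Y)\setminus Z|\ge2.\tag{4}$$

**Lemma 3.2.** *For every $Z\subseteq E$ the function $\sigma_Z$ satisfies* (A1), *and*
$$\ell_Z(Y)\le\tfrac12\,w(Y\setminus Z)\qquad(\forall Y\subseteq E).\tag{5}$$

(Proof) We omit the subscript $Z$. If $Y\subseteq Z$, then $\ell(Y)=0$. Otherwise only elements $j<\max(Y\setminus Z)$ contribute to $\ell(Y)$, and (1) gives (5).

The function $\ell$ is nondecreasing because $\delta$ is nonnegative and nondecreasing. For $i\notin Y$ we have
$$\sigma(Y+i)-\sigma(Y)=w_i(1-\delta(Y_{>i}))-\sum_{j\in Y,\ j<i}w_j\big(\delta(Y_{>j}+i)-\delta(Y_{>j})\big).$$
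If $\delta(Y_{>i})=1$, all terms vanish. Otherwise the first term is at least $w_i/2$, and the total is positive by (1). Thus $\sigma$ is nondecreasing.

It remains to show that $\ell$ is supermodular. Let $i>i'$ be elements outside $Y$, and put $N=\{j\in Y+i'\mid j\le i'\}$. Then
$$\ell(Y+i+i')-\ell(Y+i)-\ell(Y+i')+\ell(Y)=\sum_{j\in N}w_jc_j,$$
where, with $A=Y_{>j}$,
$$c_j=\begin{cases}\delta(A+i)-\delta(A)&(j=i'),\\ \delta(A+i+i')-\delta(A+i)-\delta(A+i')+\delta(A)&(j<i').\end{cases}$$
Each $c_j$ is a multiple of $1/(2m^2)$ and is at least $-1$. By (1), it suffices to prove that the nonzero $c_j$ of largest index, if there is one, is positive.

If $\delta((Y+i+i')_{>j})=0$, then $c_j=0$ by monotonicity. So we may assume that this value is positive for some $j\in N$. Take the largest such $j$ and put $A=Y_{>j}$.

1. Suppose $j=i'$. If $\delta(A)=1$, then all the coefficients vanish. Otherwise $\delta(A+i)>0$ and the definition of $\delta$ give $\delta(A+i)>\delta(A)$, so $c_j>0$.

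2. Suppose $j<i'$ and $|A+i+i'|=r$. Then $c_j=\delta(A+i+i')>0$.

3. Suppose $j<i'$ and $|A+i+i'|>r$. Let $j'$ be the least element of $A+i+i'$. Then $j'\in N$ and $j'>j$, so $\delta$ vanishes on $(A+i+i')\setminus\{j'\}$. This set has at least $r$ elements. Hence $j'$ is the only element of $A+i+i'$ outside $Z$.

   - If $j'=i'$, then $c_j=\delta(A+i+i')-\delta(A+i')>0$.
   - If $j'\in A$, then all four sets in $c_j$ have exactly one element outside $Z$. Since $|A|\ge r-1$, all four values are given by the quadratic formula, and $c_j=1/m^2>0$. □

### 3.3 Proof of Theorem 2.1

Put $r=6\lceil\log k\rceil$. Let $f$ be the function (2) with $\rho_a=\sigma_\emptyset$ for every atom $a$. This family is admissible by Lemma 3.2. For $Y\ne\emptyset$ we have $w(Y)\ge w(t(Y))\ge w_{\max Y}\ge|Y|$. Hence $f\ge0$, and the least element of the lattice attains $\min f=0$.

Let $Q$ be any set of fewer than $km/(32\lceil\log k\rceil)$ points. We show that $Q$ is not a certificate.

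**Step 1: choice of $Z$.** For each $(u,T)\in Q$ with $|Y(T)|\ge r$, split $t(Y(T))$ into two halves of size $r/2$. Select each element of $E$ independently with probability $1/4$. A given half is missed with probability $(3/4)^{r/2}\le1/k$. Add one element from every missed half. By taking expectations, we obtain a set of size at most $m/4+2|Q|/k$ that meets all the halves.

Next choose an atom $a$ that is the first coordinate of at most $|Q|/k$ points of $Q$. For every $(a,T)\in Q$, add $t(Y(T))$ to the set. The result has size at most
$$\frac m4+(r+2)\frac{|Q|}k<\frac m2 .$$
Its complement $Z$ therefore satisfies:

(Z1) $|Z|>m/2$.

(Z2) $t(Y(T))\cap Z=\emptyset$ for all $(a,T)\in Q$.

(Z3) $|t(Y(T))\setminus Z|\ge2$ for all $(u,T)\in Q$ with $|Y(T)|\ge r$.

**Step 2: the second function.** Define
$$\rho'_a(Y)=\sigma_\emptyset(Y\setminus Z),\qquad\rho'_b=\sigma_Z\quad(b\ne a).$$
Condition (A1) follows from Lemma 3.2 and the identity $w(Y)-\rho'_a(Y)=w(Y\cap Z)+\ell_\emptyset(Y\setminus Z)$. By (5),
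$$\rho'_a(Y)\ge\tfrac12w(Y\setminus Z),\qquad\rho'_b(Y)\ge w(Y)-\tfrac12w(Y\setminus Z)\ge\tfrac12w(Y),$$
which gives (A2). By Lemma 3.1, the corresponding function $f'$ is submodular.

**Step 3: comparison.** The functions $f$ and $f'$ agree wherever the first coordinate is $0$ or $1$. They agree at each $(a,T)\in Q$ by (3) and (Z2). They agree at each $(b,T)\in Q$, for atoms $b\ne a$, by (4) and (Z3).

However, let $T_j=1_j$ for $j\in Z$ and $T_j=0_j$ otherwise. Then (Z1) gives
$$f'(a,T)=\frac m2-|Z|<0.$$
Thus $Q$ is not a certificate. Multiplication by $2m^2$ makes both $f$ and $f'$ integer-valued, with values of $O(m\log2m)$ bits. □

### 3.4 The logarithmic factor

The divisor $\log k$ cannot be deleted from Theorem 2.1.

**Proposition 3.3.** *For every finite lattice $\mathcal L'$ we have $\operatorname{cert}(M_k\times\mathcal L')\le k+3|\mathcal L'|+1$.*

(Proof) Assume $\min f=0$. Put into $Q$ a minimizer and all points $(0,T)$ and $(1,T)$. We add further points in one of two ways, and let $f'$ be a submodular function agreeing with $f$ on the resulting set.

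Suppose that some atom $b$ satisfies $f(b,T)<f(0,T)+f(1,T)$ for all $T$. Add all points $(b,T)$. For every other atom $a$ we get $f'(a,T)\ge f(0,T)+f(1,T)-f(b,T)>0$.

Otherwise each atom $a$ has a point $(a,S)$ with $f(a,S)\ge f(0,S)+f(1,S)$. Add one such point for each atom. For every $T$,
$$\begin{aligned}f'(a,T)+f(0,S)&\ge f'(a,T\vee S)+f(0,T\wedge S),\\ f'(a,T\vee S)+f(1,S)&\ge f(1,T\vee S)+f(a,S).\end{aligned}$$
The sum of these gives $f'(a,T)\ge0$. □

In particular, Theorem 2.1 is tight up to a constant factor for $M_k\times M_3^{\,m}$ with $k=5^m$.

## 4 Upper bounds on lattices

We return to the notation of Section 2.

### 4.1 A min-max theorem

A *grid* is a choice of a chain $C_i$ from $0_i$ to $1_i$ in each $L_i$, not necessarily maximal. A *cell* $v$ is an interval $L_v=[0_v,1_v]$ of some $L_i$ between consecutive elements of $C_i$. There are at most $H$ cells, and
$$\sum_v(|L_v|-1)\le|V|.\tag{6}$$

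An *arc* $e$ is a pair $P_e<P'_e$ in $C_1\times\dots\times C_n$ such that each coordinate either stays fixed or crosses exactly one cell. Let $K(e)$ be the set of cells crossed, and call $|K(e)|$ the *width* of $e$. For $a=(a_v)\in\prod_vL_v$, let $e[a]$ be obtained from $P_e$ by putting $a_v$ in the coordinate of $v$, for each $v\in K(e)$.

A *flow* is a grid with a finite family of arcs, parallel copies allowed, and weights $\lambda_e\ge0$ that form a unit flow from the least element $\mathbf0$ of $\mathcal L$ to the greatest element $\mathbf1$. It is a convex combination of paths, each of which crosses every cell once. Define
$$\Phi(a)=\sum_e\lambda_e\big(f(e[a])-f(P_e)\big).$$
A flow is *elementary* if all its arcs have width one. In that case $\Phi(a)=\sum_v\varphi_v(a_v)$, where $\varphi_v$ collects the terms of the arcs crossing $v$.

**Theorem 4.1.** *For every submodular function $f$ on $\mathcal L$,*
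$$\min f=f(\mathbf0)+\max\sum_v\min\varphi_v,\tag{7}$$
*where the maximum is over all elementary flows. It is attained by a flow with at most $hH(7+5\log n)$ arcs, and also by a convex combination of at most $|V|+1$ paths. Both flows can be chosen to pass through a minimizer of $f$.*

The easy inequality is the usual greedy estimate (cf. [5] and [12, Lemma 3.1]).

**Lemma 4.2.** *Every elementary flow satisfies $\min f\ge f(\mathbf0)+\sum_v\min\varphi_v$.*

(Proof) Given $T\in\mathcal L$, put $a_v=(T_i\wedge1_v)\vee0_v$ for each cell $v$ of $L_i$. Then $e[a]=(T\wedge P'_e)\vee P_e$, so submodularity gives
$$f(T\wedge P'_e)-f(T\wedge P_e)\ge f(e[a])-f(P_e).$$
Summing with weights $\lambda_e$ yields $f(T)-f(\mathbf0)\ge\Phi(a)$. □

### 4.2 Refinement of flows

In this subsection we assume
$$f\ge0,\qquad f(\mathbf0)=f(\mathbf1)=0.\tag{8}$$
Call a flow *valid* if $\Phi\ge0$. The flow consisting of the single arc $(\mathbf0,\mathbf1)$ is valid. We will make it elementary by duplicating and subdividing arcs.

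Fix a valid flow and real *delays* $\xi(e,v)$ for $v\in K(e)$, all of absolute value at most some number $d$. A *schedule* $\nu$ assigns to each cell $v$ a nondecreasing right-continuous step function $\nu_v:\mathbb R\to L_v$ that starts at $0_v$ and ends at $1_v$. Let $\nu^e(\tau)$ be the point $e[a]$ with $a_v=\nu_v(\tau-\xi(e,v))$ for $v\in K(e)$. The *cost* of $\nu$ is
$$J(\nu)=\int_{-\infty}^{\infty}\sum_e\lambda_e\big(f(\nu^e(\tau))-f(P_e)\big)\,\mathrm d\tau .$$
The integrand vanishes for large $|\tau|$ by (8). A schedule is *optimal* if it minimizes $J$.

The *refinement by $\nu$* is the following flow. Add all values of the functions $\nu_v$ to the grid. Replace each arc $e$ by the path formed by the jumps of $\nu^e$, giving each piece weight $\lambda_e$. No piece is wider than $e$.

We use a simple compactness fact.

(C) A sequence of schedules with uniformly bounded jump times has a subsequence in which each $\nu_v$ runs through a fixed chain of values and every jump time converges. The limiting times define a schedule. Jumps may merge, but by monotonicity they do not cancel. The costs converge to the cost of the limit, and equalities between delayed jump times persist. This remains true if the weights and delays also vary and converge.

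**Lemma 4.3.** *For a valid flow and any delays, the following hold.*

(i) *Every schedule can be replaced by one with the same refinement, no greater cost, and all jumps in $[0,H(2d+1)]$. An optimal schedule exists.*

(ii) *Time shifts and pointwise joins of optimal schedules are optimal.*

(iii) *The refinement by an optimal schedule is valid.*

(Proof) (i) Suppose that two consecutive jump times, taken over all cells, are more than $2d+1$ apart. Let $a$ be the value of $\nu$ between them. Shorten this gap to $2d+1$ by moving all later jumps. This preserves the order and the ties of the delayed jumps, and removes from the integral an interval on which the integrand is $\Phi(a)\ge0$. There are at most $H$ jumps, so repeating this and shifting time proves the first claim. The second follows from (C).

(ii) The cost is invariant under time shifts. Submodularity of $f$ gives $J(\nu)+J(\nu')\ge J(\nu\vee\nu')+J(\nu\wedge\nu')$, which proves the claim about joins.

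(iii) Let $\Phi'$ be the function associated with the refinement, and choose $a_u\in L_u$ for each new cell $u$. The cell $u$ corresponds to a jump of some $\nu_v$ at a time $\tau_u$. For all $u$ simultaneously, change $\nu_v$ to $a_u$ on $[\tau_u-\varepsilon,\tau_u)$. For small $\varepsilon>0$ the result is a schedule of cost $J(\nu)+\varepsilon\Phi'(a)$. Hence $\Phi'(a)\ge0$. □

**Lemma 4.4.** *By repeated refinement, a valid flow can be turned into a valid flow whose arcs of width at least two have total width at most $2H$.*

(Proof) Choose delays that are linearly independent over $\mathbb Q$, and refine by an optimal schedule. Repeat until a round leaves the grid unchanged. This must happen because there are at most $H$ cells. In that round each $\nu_v$ has a single jump, at a time $\tau_v$.

Suppose that the bipartite incidence graph of cells and new arcs has a cycle $v_1,e'_1,\dots,v_q,e'_q,v_{q+1}=v_1$. Let $e_j$ be the old arc containing $e'_j$. Then
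$$\tau_{v_j}+\xi(e_j,v_j)=\tau_{v_{j+1}}+\xi(e_j,v_{j+1}).$$
Summing over $j$ gives a relation with coefficients $\pm1$ among $2q$ delays. These belong to distinct pairs $(e,v)$, because each pair determines a unique new arc. This contradicts independence.

The incidence graph is therefore a forest. Hence $\sum_e(|K(e)|-1)\le H$, and the claim follows. □

The next lemma is the key step. It was suggested by the theorem of Dobbins [4], whose two-point case writes a point of a polytope as the midpoint of points in faces of half the dimension. We do not use that theorem in the proof.

**Lemma 4.5.** *Let $e$ be an arc of width $b\ge2$ in a valid flow. One can replace $e$ by two parallel copies of total weight $\lambda_e$ and then refine, so that the resulting flow is valid and at least one of the following holds.*

(a) *Every piece of the two copies has width at most $3b/4$.*

(b) *The number of cells increases by at least $b/3$.*

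(Proof) Identify $K(e)$ with $\{1,\dots,b\}$. For $\mu\in[0,1]$, give the copies $e^+$ and $e^-$ weights $\mu\lambda_e$ and $(1-\mu)\lambda_e$. This does not change $\Phi$. Set
$$\xi(e^+,v)=-(1-\mu)v,\qquad\xi(e^-,v)=\mu v,$$
and set all other delays to zero. Say that $(\mu,\nu)$ has *type* $+$ if some jump of $\nu^{e^+}$ changes more than $3b/4$ coordinates. Define type $-$ in the same way using $e^-$. Each type is preserved under the limits in (C).

If some optimal schedule, for some $\mu$, has neither type, then its refinement is valid and satisfies (a). Assume that this never occurs. Let $I^+$ and $I^-$ be the sets of $\mu$ that admit an optimal schedule of the respective type. These sets cover $[0,1]$, and they are closed by Lemma 4.3(i), with $d=b$, and (C).

For $\mu=1$, all arcs of positive weight have zero delays, so $J(\nu)=\int\Phi(\nu(\tau))\,\mathrm d\tau\ge0$. The schedule in which every cell jumps from bottom to top at time zero has cost zero and type $+$. Thus $1\in I^+$, and similarly $0\in I^-$.

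By connectedness, some $\mu$ admits optimal schedules $\nu$ of type $+$ and $\nu'$ of type $-$. For $x\in\mathbb R$, the schedule $\tau\mapsto\nu(\tau)\vee\nu'(\tau-x)$ is optimal by Lemma 4.3(ii). It equals $\nu$ for large $x$, and a shift of $\nu'$ for large $-x$. By (C), the values of $x$ giving each type form a closed set. These two nonempty sets cover $\mathbb R$, so some optimal schedule has both types.

For that schedule there are times $\tau^+,\tau^-$ and more than $b/2$ cells $v$ that jump at both $\tau^++(1-\mu)v$ and $\tau^--\mu v$. These two times coincide for at most one $v$. Hence at least $\lfloor b/2\rfloor\ge b/3$ cells are subdivided. The refinement is valid by Lemma 4.3(iii) and satisfies (b). □

**Lemma 4.6.** *Under (8), there is a valid elementary flow with at most $hH(7+5\log n)$ arcs.*

(Proof) Start with the single arc $(\mathbf0,\mathbf1)$ and $\omega=n$. While $\omega\ge2$, perform the following phase, in which an arc is called *wide* if its width exceeds $3\omega/4$.

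1. Apply Lemma 4.4.
2. While there is a wide arc, apply Lemma 4.5 to it.
3. Replace $\omega$ by $3\omega/4$.

All widths are at most $\omega$ at the start of each phase. There are at most $\log_{4/3}n\le\frac52\log n$ phases, and on termination the flow is elementary.

Let the *length* of $e$ be the height of the interval $[P_e,P'_e]$. It lies between $1$ and $h|K(e)|$. In a refinement, the lengths of the pieces of an arc sum to at most its length. Thus the total length starts at $H$ and grows only through duplication.

A duplication with outcome (b) concerns an arc of length at most $3h$ times the increase in the number of cells. Over all phases, these arcs have total length at most $3hH$.

After Step 1, the wide arcs have total length at most $2hH$. Outcome (a) decreases this quantity by at least the length of the duplicated arc, and outcome (b) increases it by at most that length. Hence every phase terminates. Moreover, the arcs duplicated with outcome (a) have total length at most $5hH\log n+3hH$ over all phases.

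The final total length, and hence the number of arcs, is at most $H+6hH+5hH\log n$. □

### 4.3 Proofs of Theorems 4.1 and 2.2

(Proof of Theorem 4.1) Let $T^*$ minimize $f$. We treat the intervals $[T^*,\mathbf1]$ and $[\mathbf0,T^*]$ separately, omitting any one-element factors. Square brackets around a statement denote its indicator.

On $[T^*,\mathbf1]$ put
$$g(T)=f(T)-f(T^*)-\sum_i\theta_i[T_i=1_i].$$
Choose the numbers $\theta_i\ge0$ one after another, each as large as possible subject to $g\ge0$. The function $g$ is submodular, and for each $i$ it has a zero with $T_i=1_i$. Its zeros are closed under joins, so $g(\mathbf1)=g(T^*)=0$.

Apply Lemma 4.6 to $g$, and let $\varphi^g_v$ be the resulting functions. Validity and $\varphi^g_v(0_v)=0$ imply $\varphi_v^g\ge0$. Since $\sum_v\varphi^g_v(1_v)=0$, we also have $\varphi^g_v(1_v)=0$. For $f$, the same flow gives $\varphi_v(a)=\varphi^g_v(a)+\theta_i[a=1_i]$, whose minimum is zero.

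On $[\mathbf0,T^*]$ argue in the same way with the terms $\theta_i[T_i=0_i]$, using meets of zeros. There we obtain
$$\varphi_v(a)=\varphi^g_v(a)+\theta_i\big([a=0_i]-[0_v=0_i]\big),$$
which is minimized at $a=1_v$. These minima sum to $f(T^*)-f(\mathbf0)$.

The concatenation of the two flows attains equality in Lemma 4.2, which proves (7). The heights of the two intervals sum to at most $H$, so the bound on the number of arcs follows.

Finally, decompose this flow into paths. By (6), the vector of all $\varphi_v(a)$ with $a\ne0_v$ has at most $|V|$ coordinates. By Carathéodory's theorem, a convex combination of at most $|V|+1$ of the paths gives the same vector. □

(Proof of Theorem 2.2) Take either flow from Theorem 4.1, and let $Q$ consist of all points $e[a]$. It contains $\mathbf0$ and $T^*$. A submodular $f'$ that agrees with $f$ on $Q$ has the same functions $\varphi_v$. Lemma 4.2 then gives $\min f'\ge f(T^*)=f'(T^*)$, so $Q$ is a certificate.

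Each arc contributes at most $s$ points. Each path contributes at most $|V|+1$ points by (6). The two flows therefore give the two bounds. □

For integer-valued $f$, optimal weights on the chosen $|V|+1$ or fewer paths solve a linear program of polynomial size. They can thus be taken rational, with encoding length polynomial in $|V|$ and the bit length of the values. Hence (7) is a good characterization on every product of finite lattices, modular or not, which answers the question about other lattices in [8].

## 5 Concluding Remarks

We have determined, up to logarithmic factors, how many values are needed to certify a submodular minimum on any product of diamonds. The answer is governed by the number of factors times the size of the largest one. As a function of $|V|$, it ranges from nearly linear to nearly quadratic.

For the worst case over all products of lattices, a gap remains between $|V|^2/\log|V|$ and $|V|^2$. Proposition 3.3 shows that the logarithm in Theorem 2.1 is needed when $k$ is exponential in $m$, but it says nothing about the case $k=m$.

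Our lower bound uses exponentially large function values and concerns verification without error. It does not cover bounded-error randomized algorithms or functions of polynomially bounded integer range. The proof of Theorem 4.1 establishes only the existence of sparse certificates and does not give an efficient way to find them.
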